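# What an instrument for missingness is worth when data are missing at random

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Levis and Kennedy (2025), commenting on Nabi et al. (2022), treat two subjects separately. One is instruments for missingness, which can identify a mean under a homogeneity assumption when outcomes are missing not at random. The other is efficient estimation, illustrated with an average of $\xi(X)/\{\rho+\xi(X)\}$ for a conditional odds $\xi$ and a constant odds ratio $\rho$. There the variance of the influence function is the local minimax benchmark, and the curvature of $\xi/(\rho+\xi)$ adds to the second-order remainder.

Together these suggest a question. Suppose the outcome is missing at random (MAR), so that identification needs no instrument, and a randomized instrument nevertheless shifts the odds of response by a constant factor. *Is the instrument of any use?*

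First-order theory says no, since the efficiency bound is unchanged if the instrument is discarded. We show that the answer is yes, and determine the exact asymptotic minimax variance. Let the propensity score and outcome regression have Hölder smoothness $\alpha$ and $\beta$ in $d$ covariates. An instrument with $m$ levels moves the threshold for $\sqrt n$-estimation from $\beta+\alpha=d/2$ to $\beta+m\alpha=d/2$, and a continuous instrument removes the threshold. Between the old and new thresholds, the mean is $\sqrt n$-estimable but **the semiparametric efficiency bound is unattainable**. The optimal variance is an explicit step function of the smoothness, with jumps on the lines $\beta+j\alpha=d/2$.

Below we (i) describe the model and earlier work, (ii) derive the new variance bounds, (iii) construct an estimator attaining them, and (iv) prove that they cannot be improved.

## 2 Instruments under missingness at random

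We observe $n$ independent copies of $O=(X,Z,R,RY)$. Here $X\in[0,1]^d$ has density $f$, the outcome $Y$ is binary, and $R$ indicates response. The instrument $Z$, say the size of a randomized incentive, has a known distribution on the line. Its support is compact and has $m\in\{2,3,\dots,\infty\}$ points. We assume

$$Z\perp\!\!\!\perp (X,Y),\qquad R\perp\!\!\!\perp Y\mid X,Z,\qquad \pi(x,z):=\mathbb P(R=1\mid X=x,Z=z)=\frac{\xi(x)}{e^{-\gamma z}+\xi(x)},\tag{1}$$

with $\xi$ and $\gamma$ unknown. The target is $\psi=\mathbb E(Y)$. Write

$$\mu(x)=\mathbb E(Y\mid X=x),\qquad \sigma^2=\mu(1-\mu),\qquad p(x)=\mathbb P(R=1\mid X=x).$$

Fix $c\in(0,1/2)$, $M>1$ and $\alpha,\beta>0$. The model $\mathcal P$ consists of the laws satisfying (1) and

$$f,\gamma\in[c,1/c],\qquad p,\mu\in[c,1-c],\qquad \|p\|_{C^\alpha}\le M,\qquad\|\mu\|_{C^\beta}\le M.$$

No smoothness is required of $f$.

Discarding $Z$ gives the usual MAR model, with influence function $\mu(X)-\psi+R\{Y-\mu(X)\}/p(X)$. This function lies in the closed span of the scores for $f$ and $\mu$, so it is also the efficient influence function in $\mathcal P$. Hahn (2004) gives related calculations.

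The root-$n$ theory without an instrument is well understood. If $\alpha+\beta>d/2$, higher-order influence function estimators attain the efficiency bound (Robins et al., 2008), even with no smoothness of $f$ (Liu et al., 2017). If $\alpha+\beta<d/2$, no estimator converges uniformly faster than $n^{-2(\alpha+\beta)/\{2(\alpha+\beta)+d\}}$ (Robins et al., 2009). In that case, as in the examples of Ritov and Bickel (1990), the information bound fails because the $\sqrt n$ rate fails.

Two other literatures supply ideas used here. Correcting for selection through a function of the response probability goes back to Heckman (1979). Das et al. (2003) use series, and Brinch et al. (2017) use polynomials with a discrete instrument. In those papers, and in Tchetgen Tchetgen and Wirth (2017), the instrument serves identification. Separately, estimating equations that are insensitive to a nuisance to higher order appear in Waterman and Lindsay (1996), Mackey et al. (2018) and Bonhomme et al. (2024), and Escanciano and Terschuur (2026) study the cost of second-order orthogonality. Our weights have this property. What appears to be new is that smoothness determines the order required, and that the variance at that order is the exact minimax constant over *all* estimators.

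## 3 Extrapolation to full response

It is convenient to parametrize the response model by $p$. Let

$$g_\gamma(q,z)=\operatorname{expit}\{a(q,\gamma)+\gamma z\},\qquad\text{where } a(q,\gamma)\text{ solves }\ \mathbb E\{g_\gamma(q,Z)\}=q.$$

Then $\pi(x,z)=g_\gamma\{p(x),z\}$. By the implicit function theorem, $a$ is smooth and $\partial_qa>0$. Let $g^{(l)}$ denote the $l$th derivative in $q$. We have

$$g^{(l)}=g\,Q_l(g),\qquad Q_0=1,\qquad \deg Q_l=l,\qquad Q_l(1)=0\quad(l\ge1),\tag{2}$$

for polynomials $Q_l$ with coefficients smooth in $(q,\gamma)$. This follows by induction from $Q_{l+1}(t)=(\partial_qa)(1-t)\{tQ_l(t)\}'+\partial_qQ_l(t)$.

For $k\ge1$ and $g=g_\gamma(q,Z)$, define

$$v_k(q,\gamma)=\sup_{\deg Q<k,\ Q(1)\neq0}\ \frac{Q(1)^2}{\mathbb E\{g\,Q(g)^2\}},\qquad V_k=\operatorname{var}\{\mu(X)\}+\mathbb E\big[\sigma^2(X)\,v_k\{p(X),\gamma\}\big].$$

The next lemma gives the weights associated with these quantities. Throughout, $C$ denotes a finite constant that does not depend on $n$ and may change from line to line.

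**Lemma 1.** *Let $q\in[c/2,1-c/2]$, $\gamma\in[c,1/c]$ and $k\le m$. There is a unique polynomial $W$ of degree less than $k$ such that*

$$\mathbb E\{g\,W(g)Q(g)\}=Q(1)\qquad\text{whenever }\deg Q<k.\tag{3}$$

*The weight $w_\gamma(q,z)=W\{g_\gamma(q,z)\}$ is smooth in $(q,\gamma)$, satisfies $\mathbb E(gw^2)=W(1)=v_k$, and obeys*

$$\big|1-\mathbb E\{w_\gamma(q,Z)\,g_\gamma(q',Z)\}\big|\le C|q-q'|^k\tag{4}$$

*for $q'\in[c/2,1-c/2]$. Moreover, $v_1=1/q$, the sequence $v_k$ is strictly increasing for $k\le m$, and $v_k=\infty$ for $k>m$.*

*Proof.* The variable $g$ has $m$ support points, so $\mathbb E\{gQ(g)\widetilde Q(g)\}$ is an inner product on polynomials of degree less than $k$. Take $W$ to be the Riesz representer of $Q\mapsto Q(1)$. Its squared norm is $W(1)=v_k$, and it is smooth because the Gram matrix is smooth and invertible.

By (2) and (3), $\mathbb E(wg)=1$ and $\mathbb E(wg^{(l)})=0$ for $1\le l<k$. Taylor's theorem gives (4).

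Finally, $v_k$ is the sum of the squares of the first $k$ orthonormal polynomials evaluated at $1$. None of these terms vanishes, since the zeros of those polynomials lie in the convex hull of the support of $g$. If $k>m$, take $Q(t)=\prod_z\{t-g_\gamma(q,z)\}$. ∎

The weights have a simple meaning. At a fixed covariate value, regress the respondents' outcomes on a polynomial of degree $k-1$ in their response probability, and evaluate the fit at response probability one. The result is the $w$-weighted mean, and $\sigma^2v_k$ is its asymptotic variance. The case $k=1$ ignores the instrument, so $V_1$ is the semiparametric efficiency bound.

Fix a law $\mathbb P_0$ for which all inequalities defining $\mathcal P$ hold with positive slack, and for which $p_0$ is not constant. Let $\mathcal P_\varepsilon$ contain the laws in $\mathcal P$ whose $(f,p,\mu,\gamma)$ are within $\varepsilon$ of those of $\mathbb P_0$ in supremum norm. Define

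$$\mathcal R_n(\varepsilon)=\inf_{\widehat\psi}\ \sup_{\mathbb P\in\mathcal P_\varepsilon}\ n\,\mathbb E_{\mathbb P}\{\widehat\psi-\psi(\mathbb P)\}^2.$$

**Theorem 1.** *Suppose $\beta+j\alpha\ne d/2$ for all integers $j\ge1$, and let $k$ be the smallest positive integer with $\beta+k\alpha>d/2$. Then*

$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\varepsilon)=V_k(\mathbb P_0).$$

*This equals the efficiency bound if $k=1$, is finite and strictly larger if $2\le k\le m$, and is infinite if $k>m$. The value is the same whether or not $\gamma$ is known.*

*Proof.* Combine Lemma 1 with Propositions 1 and 2 below, using the continuity of $V_k$ in supremum norm for $k\le m$. ∎

For example, take Lipschitz nuisances and a balanced binary instrument. With $d\le3$ the instrument can be ignored. With $d=5$ the mean is $\sqrt n$-estimable only if the instrument is used. At a covariate value where the two response probabilities are $0.4$ and $0.8$, the variance factor is then $v_2=55/8$, against the classical $v_1=5/3$. With $d\ge7$, two levels are not enough.

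The next result shows that a continuous instrument moves the curse of dimensionality from the rate into the constant.

**Corollary 1.** *Suppose $Z$ has a density bounded below on some interval. Then the local minimax risk of $\psi$ is of order $1/n$ for every $\alpha,\beta>0$ and every $d$. There are constants $1<A_1\le A_2<\infty$, depending only on $c$ and the law of $Z$, such that $A_1^k\le v_k\le A_2^k$.*

*Proof.* Since $m=\infty$, Proposition 1 applies with any sufficiently large $k$. Taking $Q(t)=t^{k-1}$ gives $v_k\ge1/\mathbb E(g^{2k-1})$, and $g$ is bounded away from one. Conversely, $\mathbb E\{gQ(g)^2\}\ge C^{-1}\int_IQ^2$ for an interval $I\subset(0,1)$ of length bounded below. Expand $Q$ in the orthonormal Legendre polynomials of $I$, whose values at $1$ grow at most geometrically in the degree. ∎

**Remark 1.** Homogeneity cannot be replaced by monotonicity. Starting from MAR data with no instrument, draw $Z$ independently and retain each recorded outcome with a probability increasing in $Z$. This creates a valid monotone instrument that contains no new information. Such an instrument multiplies the response probability by a constant. The gain in Theorem 1 comes from the nonlinear relation that a constant odds ratio imposes between response probabilities.

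## 4 Estimation

Fix $k\le m$ with $\beta+k\alpha>d/2$. By (4), a propensity error of size $b$ leaves a weighting error of size $b^k$. We arrange for $b$ to be only the *bias* of an undersmoothed regression. The construction combines separate training samples for the nuisances (Newey and Robins, 2018; McClean et al., 2024) with sample-split Taylor expansions (see Nemirovski, 2000).

For a small $\delta\in(0,1/10]$, choose $h$ with $1/h$ an integer, and set

$$h^d\asymp n^{-1+5\delta},\qquad N=\lceil n^{3\delta}\rceil,\qquad J=\lceil1/\delta\rceil.$$

Take $\delta$ small enough that

$$h^{\beta+k\alpha}=o(n^{-1/2}),\qquad h^{\min(\alpha,\beta)}=O(n^{-3\delta}).\tag{5}$$

Set aside three auxiliary samples, each of size $\lceil n^{1-\delta}\rceil$, and let $\mathbb P_n$ average over the remaining observations.

Partition $[0,1]^d$ into cubes of side $h$. In each cube, divide the first $(J+1)N$ observations of the first auxiliary sample into $J+1$ batches of size $N$.

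- From batches $i=0,\dots,J-1$, obtain $\widehat p_i$ by least squares regression of $R$ on polynomials in $X$ of degree less than $\alpha$.
- From the respondents in the last batch, obtain $\widehat\mu$ by regression of $Y$ on polynomials of degree less than $\beta$.

Clip all fits to $[c/2,1-c/2]$, and use $1/2$ whenever a fit is undefined.

Each cube expects at least $n^{4\delta}/C$ observations. The probability that some cube has too few is therefore smaller than any power of $1/n$. All statistics below are bounded, so in the analysis we may complete deficient cubes with fictitious draws. The fits are then independent across cubes and batches.

For a smooth function $F(q,\cdot)$, define

$$\widehat F(x,\cdot)=\sum_{l=0}^{J-1}\frac{F^{(l)}\{\widehat p_0(x),\cdot\}}{l!}\prod_{i=1}^l\{\widehat p_i(x)-\widehat p_0(x)\},\qquad \overline p(x)=\mathbb E\,\widehat p_0(x).\tag{6}$$

**Lemma 2.** *Uniformly over $x$ and $\mathcal P$,*

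$$|\overline p-p|\le Ch^\alpha,\qquad|\mathbb E\widehat\mu-\mu|\le Ch^\beta,\qquad\mathbb E(\widehat\mu-\mu)^2\le C/N.$$

*If $F$ and its first $J$ derivatives are bounded, then $\widehat F$ is bounded and*

$$|\mathbb E\widehat F-F(\overline p,\cdot)|\le C/n,\qquad \mathbb E\{\widehat F-F(p,\cdot)\}^2\le C/N.$$

*Proof.* Rescale a cube to unit size. The design densities, including that of the respondents, are bounded above and below. By Hoeffding's inequality, each Gram matrix divided by $N$ has least eigenvalue bounded below, except with probability $Ce^{-N/C}$.

On that event the unclipped fit at $x$ is a linear combination of the responses with coefficients $O(1/N)$, and it reproduces polynomials. Given the design, its bias is thus $O(h^\alpha)$ or $O(h^\beta)$, and its noise is sub-Gaussian with variance proxy $C/N$. Clipping has exponentially small probability. This proves the two bias bounds. By (5), it also shows that each fit has error $O(N^{-1/2})$ in every fixed $L_r$ norm.

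Given $\widehat p_0$, the mean of (6) is the Taylor polynomial of $F$ about $\widehat p_0$, evaluated at $\overline p$. The expected Taylor remainder is $O(N^{-J/2})=O(1/n)$. The last claim follows from $|\widehat F-F(p,\cdot)|\le C\sum_i|\widehat p_i-p|$. ∎

The other two auxiliary samples are used for the odds ratio. The construction and proof are given in the appendix.

**Lemma 3.** *There is an estimator $\widehat\gamma\in[c,1/c]$, computed from the second and third auxiliary samples, such that for small enough $\varepsilon$,*

$$\sup_{\mathcal P_\varepsilon}\mathbb E(\widehat\gamma-\gamma)^2\le C(h^{2k\alpha}+h^d\log^2n).$$

Let $\widehat w$ be (6) applied to $F=w_{\widehat\gamma}$. Our estimator is

$$\widehat\psi=\mathbb P_n\Big[\widehat\mu(X)+\widehat w(X,Z)\,R\,\{Y-\widehat\mu(X)\}\Big].$$

**Proposition 1.** *Let $k\le m$ and $\beta+k\alpha>d/2$, and define*

$$\varphi_k(O)=\mu(X)-\psi+w_\gamma\{p(X),Z\}\,R\,\{Y-\mu(X)\}.$$

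*Then $\operatorname{var}(\varphi_k)=V_k$, and for small enough $\varepsilon$,*

$$\sup_{\mathcal P_\varepsilon}\ n\,\mathbb E\big(\widehat\psi-\psi-\mathbb P_n\varphi_k\big)^2\to0.$$

*Proof.* The variance formula follows from Lemma 1. Given the auxiliary samples, the bias of $\widehat\psi$ is

$$\mathcal B=\int(\widehat\mu-\mu)\,\Delta\,f\,dx,\qquad\Delta(x)=1-\mathbb E_Z\big[\widehat w(x,Z)\,g_\gamma\{p(x),Z\}\big].$$

Condition on $\widehat\gamma$ and put $e=|\widehat\gamma-\gamma|$. Lemma 2 and (4) give

$$|\mathbb E\Delta(x)|\le C(h^{k\alpha}+e+n^{-1}),\qquad\mathbb E\Delta(x)^2\le C(N^{-1}+e^2).$$

The functions $\widehat\mu$ and $\Delta$ are independent, as are the contributions of the $h^{-d}$ cubes to $\mathcal B$. Bounding the squared mean and the variance separately,

$$\mathbb E(\mathcal B^2\mid\widehat\gamma)\le Ch^{2\beta}(h^{k\alpha}+e+n^{-1})^2+Ch^dN^{-1}(N^{-1}+e^2).$$

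By Lemma 3 and (5), we have $h^{2\beta}\mathbb Ee^2=o(1/n)$ and $\mathbb Ee^2=O(1/N)$. Also $h^dN^{-2}\asymp n^{-1-\delta}$. Hence $\mathbb E\mathcal B^2=o(1/n)$.

The rest of $\widehat\psi-\psi-\mathbb P_n\varphi_k$ is an average of $n\{1+o(1)\}$ conditionally independent, centered terms. By Lemmas 2 and 3, each has mean square $O(1/N)$. ∎

Since $\varphi_k$ is bounded, Wald intervals based on the sample variance of the summands have uniformly correct asymptotic coverage over $\mathcal P_\varepsilon$.

## 5 Minimax lower bounds

Variation in $p$ and $\mu$ below the spacing of the data behaves like an unmeasured common cause of response and outcome. At scale $h$, it can create a selection bias of degree $l$ in $\pi$ and of size $h^{\beta+l\alpha}$. With $h\approx n^{-1/d}$, this exceeds the sampling error when $\beta+l\alpha<d/2$. The next proof makes this precise, using random perturbations in the tradition of Robins et al. (2009).

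**Proposition 2.** *Suppose $k=1$ or $\beta+(k-1)\alpha<d/2$. Then $\liminf_n\mathcal R_n(\varepsilon)\ge V_k(\mathbb P_0)$ for every $\varepsilon>0$, even if $\gamma$ is known.*

*Proof.* For $k=1$ this is the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21), so let $k\ge2$.

Let $\ell(X)$ be bounded with mean zero under $\mathbb P_0$. Let $Q^x$ be a polynomial of degree less than $k$ with coefficients continuous in $x$. We will show that

$$\liminf_n\mathcal R_n(\varepsilon)\ \ge\ \frac{\big[\mathbb E_0\{\ell(X)\mu_0(X)+Q^X(1)\}\big]^2}{\mathbb E_0\{\ell(X)^2+\pi_0\,Q^X(\pi_0)^2/\sigma_0^2(X)\}},\tag{7}$$

where a positive number divided by zero is infinite. This suffices. For $k\le m$, take $\ell=\mu_0-\psi_0$ and $Q^x=\sigma_0^2(x)W$, with $W$ computed at $(p_0(x),\gamma_0)$; the ratio is $V_k^2/V_k$. For $k>m$, take $\ell=0$ and $Q^x(t)=\prod_z\{t-\pi_0(x,z)\}$.

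*Step 1: the prior.* By (2), there are continuous functions $b_l$ such that

$$\pi_0\,Q^x(\pi_0)=\sum_{l<k}b_l(x)\,g_{\gamma_0}^{(l)}\{p_0(x),z\},\qquad b_0(x)=Q^x(1).\tag{8}$$

The hypothesis allows a new choice of $h$, with $1/h$ an integer, for which

$$nh^d\to0,\qquad\sqrt n\,h^{\beta+(k-1)\alpha}\to\infty.$$

Fix $\kappa,T>0$. Let $B:(0,1)^d\to[0,1]$ be smooth, compactly supported, and equal to one outside a set of measure $\kappa$. Let $B_j$ be its rescaled copy on the $j$th cube of side $h$, which has center $x_j$. With $\nu=c_1h^\alpha$ and $\eta=c_1h^\beta$, consider

$$p=p_0+\nu\sum_jU_jB_j,\qquad\mu=\mu_0+\eta\sum_jS_jB_j,\qquad f=f_0(1+\tau\ell/\sqrt n),\qquad\gamma=\gamma_0,$$

where $|U_j|\le1$, $S_j=\pm1$ and $|\tau|\le T$. If $c_1$ is small enough, depending on $B$, all these laws belong to $\mathcal P_\varepsilon$ for large $n$.

Let $\mathbb E_*$ average over independent variables $U$, uniform on $[-1,1]$, and $S$, uniform on $\{\pm1\}$. Choose polynomials $\chi_l$ with $\mathbb E_*\{\chi_l(U)U^i\}=l!\,\mathbb 1(i=l)$ for $0\le i,l<k$, and put

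$$\Lambda_j(u)=\frac1{\sqrt n\,\eta}\sum_{l<k}b_l(x_j)\,\nu^{-l}\chi_l(u).$$

Since $\sqrt n\,\eta\nu^{k-1}\to\infty$, we have $\max_j\|\Lambda_j\|_\infty\to0$. Given $\tau$, draw the pairs $(U_j,S_j)$ independently, with densities $1+\tau S\Lambda_j(U)$ relative to the law of $(U,S)$. For any smooth $H$, Taylor's theorem gives

$$\sqrt n\,\eta\,\mathbb E_*\{\Lambda_j(U)H(\nu U)\}=\sum_{l<k}b_l(x_j)H^{(l)}(0)+O\big(\nu\|H^{(k)}\|_\infty\big).\tag{9}$$

*Step 2: information about $\tau$.* Let $L_j(u,v)$ be the likelihood of the values of $(R,RY)$ in cube $j$, given all covariates and instruments, at $p=p_0+uB_j$ and $\mu=\mu_0+vB_j$. After integrating out the $(U_j,S_j)$, the likelihood ratio of $\tau$ against $0$ is exactly

$$\prod_i\Big\{1+\frac{\tau\ell(X_i)}{\sqrt n}\Big\}\prod_j(1+\tau D_j),\qquad D_j=\frac{\mathbb E_*\{S\Lambda_j(U)L_j(\nu U,\eta S)\}}{\mathbb E_*L_j(\nu U,\eta S)}.$$

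Given the covariates and instruments, the cubes are independent and their scores are centered. Also $|D_j|\le\|\Lambda_j\|_\infty$. So the Fisher information satisfies, uniformly in $\tau$,

$$I(\tau)=\{1+o(1)\}\Big(\mathbb E_0\ell^2+\sum_j\mathbb E_\tau D_j^2\Big).$$

The numerator of $D_j$ equals $\eta\,\mathbb E_*\{\Lambda_j(U)H(\nu U)\}$, where $H(u)=\{L_j(u,\eta)-L_j(u,-\eta)\}/(2\eta)$. If the cube contains $r$ observations, then $L_j\ge C^{-r}$, and its derivatives of order at most $k+1$ are bounded by $C^r$. By (9), $|D_j|\le C^r/\sqrt n$, with $C$ independent of $B$. There are four cases.

- Empty cubes have $D_j=0$.
- A cube contains $r$ observations with probability at most $(Cnh^d)^r/r!$. Cubes with $r\ge2$ therefore contribute $O\{h^{-d}(nh^d)^2/n\}=o(1)$ in total.
- Cubes with one observation, at which $B_j\ne1$, contribute at most $C\kappa$.
- For one observation with $B_j=1$, we have $H(u)=R(2Y-1)g_{\gamma_0}\{p_0(X)+u,Z\}$. By (8) and (9), uniformly,
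$$\sqrt n\,D_j=R\,\frac{Y-\mu_0(X)}{\sigma_0^2(X)}\,Q^X\{\pi_0(X,Z)\}+o(1).$$

The marginal density of a single observation, relative to $\mathbb P_0$, tends uniformly to one. Thus $\limsup_n\sup_\tau I(\tau)$ is at most the denominator of (7) plus $C\kappa$.

*Step 3: the target.* Let $\overline\psi(\tau)$ be the prior mean of $\psi$ given $\tau$. Since $\eta\,\mathbb E_\tau S_j=\tau b_0(x_j)/\sqrt n$,

$$\sqrt n\,\overline\psi{}'(\tau)=\mathbb E_0\{\ell(X)\mu_0(X)+Q^X(1)\}+O(\kappa)+o(1).$$

By independence across cubes, $\operatorname{var}(\psi\mid\tau)\le C\eta^2h^d=o(1/n)$.

Give $\tau$ a smooth prior density on $[-T,T]$ that vanishes at the endpoints and has Fisher information $I_T=O(T^{-2})$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies

$$\mathbb E\{\widehat\psi-\overline\psi(\tau)\}^2\ge\frac{\{\mathbb E\,\overline\psi{}'(\tau)\}^2}{\mathbb E\,I(\tau)+I_T}.$$

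Replacing $\overline\psi(\tau)$ by $\psi$ changes the root mean squared error by $o(n^{-1/2})$. The resulting Bayes risk is at most the maximum risk over $\mathcal P_\varepsilon$. Letting $n\to\infty$, then $T\to\infty$, then $\kappa\to0$ proves (7). ∎

Once the levels of the instrument are exhausted, the loss is polynomial in $n$.

**Proposition 3.** *If $m<\infty$ and $s=\beta+m\alpha<d/2$, then*

$$\inf_{\widehat\psi}\sup_{\mathcal P}\mathbb E|\widehat\psi-\psi|\ge C^{-1}n^{-2s/(2s+d)}.$$

*Proof.* Take $f=1$, $\gamma=1$ and $h\asymp n^{-2/(2s+d)}$, so that $nh^d\to0$. Use $B_j,\nu,\eta$ as above. Write $\omega=1/\xi$, let $\omega_0$ be the constant giving $p=1/2$, and put $A(\omega)=\prod_z(1+e^{-z}\omega)$. Define two priors by drawing independent $U_j\sim\text{Binomial}(m,1/2)$ and setting, on cube $j$,

$$\omega=\omega_0+\nu U_jB_j,\qquad\mu=\tfrac12\pm\eta(-1)^{U_j}B_jA(\omega).$$

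On each cube, $(p-1/2)/\nu$ and $(\mu-1/2)/\eta$ are compactly supported functions of $(x-x_j)/h$ with bounded derivatives. Both priors are therefore supported on $\mathcal P$ when $c_1$ is small.

For any $H$, the quantity $\mathbb E\{(-1)^{U_j}H(\nu U_j)\}$ is $(-1/2)^m$ times an $m$th finite difference of $H$. It vanishes on polynomials of degree less than $m$, and its absolute value is at most $\nu^m\|H^{(m)}\|_\infty$. This has three consequences.

- Since $\pi A(\omega)$ has degree $m-1$ in $\omega$, the two mixture likelihoods agree on cubes with one observation.
- On cubes with $r\ge2$ observations, they differ by at most $C^r\eta\nu^m$, and both are at least $C^{-r}$.
- Since $A$ has degree exactly $m$, the prior means of $\psi$ differ by an amount of exact order $\eta\nu^m\asymp h^s$.

Condition on the design, bound the Kullback–Leibler divergence in each cube by the chi-squared divergence, and sum. The total is at most $Cn^2h^d\eta^2\nu^{2m}=O(1)$, so the total variation distance between the mixtures is bounded away from one.

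Under each prior, $\psi$ has standard deviation $O(\eta h^{d/2})$, which is $o(h^s)$ because $m\alpha<d/2$. An estimator with maximum risk $o(h^s)$ along any subsequence would thus distinguish the mixtures with vanishing error, a contradiction. ∎

**Remark 2.** On a boundary line $\beta+j\alpha=d/2$, Propositions 1 and 2 only place the local minimax variance between $V_j$ and $V_{j+1}$. We do not claim that the exponent in Proposition 3 is sharp, although formally setting $m=1$ recovers that of Robins et al. (2009). The estimator in Section 4 uses knowledge of $\alpha$ and $\beta$.

## Appendix: Proof of Lemma 3

Compute the fits $\widehat p_i$ and the operation (6) afresh from the second auxiliary sample, and let $\mathbb P'$ average over the third. Each $\mathbb P'$-average of a bounded function of an observation and its fitted values has variance $O(h^d)$. Indeed, its conditional variance is $O(n^{-1+\delta})$, and its conditional mean is a sum of $h^{-d}$ independent terms of size $O(h^d)$.

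*A pilot estimator.* Differentiating $\mathbb E\{g_t(q,Z)\}=q$ in $t$ gives

$$\partial_tg_t=g_t(1-g_t)(Z-\overline z),\tag{10}$$

where $\overline z$ is the mean of $Z$ weighted by $g_t(1-g_t)$. So $G_t(q)=\mathbb E\{Zg_t(q,Z)\}$ satisfies

$$\partial_tG_t=\mathbb E\{g_t(1-g_t)(Z-\overline z)^2\}\ge1/C.$$

Let $\widetilde\gamma$ minimize the absolute value of $\Psi_0(t)=\mathbb P'[ZR-G_t\{\widehat p_0(X)\}]$ over $[c,1/c]$. Then $|\widetilde\gamma-\gamma|\le C|\Psi_0(\gamma)|$. The mean of $\Psi_0(\gamma)$ is $O(N^{-1/2})$ by Lemma 2, so Chebyshev's inequality gives

$$\mathbb P(|\widetilde\gamma-\gamma|>1/\log n)\le Ch^d\log^2n.\tag{11}$$

*A higher-order moment.* Let $\lambda_t(q,Z)$ be the residual from the $L_2$ projection of $\partial_tg_t(q,Z)$ on $g_t^{(1)},\dots,g_t^{(k-1)}$. These functions are linearly independent by (2) and $k\le m$, so $\lambda$ is smooth in $(t,q)$.

For fixed $t$, the residual vanishes identically for at most one $q$. When $k=1$ it never vanishes, by (10). When $k\ge2$, equations (2) and (10) show that a zero residual would make the logit function agree, on the support of $g_t(q,Z)$, with a polynomial of degree at most $k-2$. Fix $k$ support points $z_i$ of $Z$. The divided difference of logit at the nodes $g_t(q,z_i)$ would then be zero. But every odd-order derivative of logit is positive. If $k-1$ is odd, this divided difference is therefore positive. If $k-1$ is even, it is strictly increasing in each node, and hence in $q$. This proves the claim.

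Since $p_0$ is continuous and not constant, $K=\mathbb E[\lambda_\gamma\{p(X),Z\}^2]$ is positive at $\mathbb P_0$. By continuity it is bounded below on $\mathcal P_\varepsilon$ for small $\varepsilon$.

*The estimator.* Set

$$F_t(q,z,r)=\lambda_t(q,z)\{r-g_t(q,z)\},\qquad\Psi(t)=\mathbb P'\widehat F_t(X,Z,R).$$

Let $\widehat\gamma$ minimize $|\Psi|$ over the points of $[c,1/c]$ within $1/\log n$ of $\widetilde\gamma$.

Expand $g_\gamma(p,Z)$ about $\overline p$. The terms of orders $1,\dots,k-1$ are orthogonal to $\lambda_\gamma(\overline p,Z)$, so Lemma 2 gives $\mathbb E\Psi(\gamma)=O(h^{k\alpha}+1/n)$. Therefore

$$\mathbb E\Psi(\gamma)^2\le C(h^{2k\alpha}+h^d).\tag{12}$$

The operation (6) commutes with $\partial_t$. Hence $\Psi'(\gamma)$ has mean $-K+o(1)$ and variance $O(h^d)$, while $\Psi''$ is bounded. By (11) and Chebyshev's inequality, outside an event of probability $O(h^d\log^2n)$ the search interval contains $\gamma$ and $\Psi'\le-K/2$ throughout it. In that case

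$$|\widehat\gamma-\gamma|\le\frac2K\,|\Psi(\widehat\gamma)-\Psi(\gamma)|\le\frac4K\,|\Psi(\gamma)|.$$

On the exceptional event the error is at most $1/c$. The lemma now follows from (12). ∎
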